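# A Sharp Noise Threshold for the Closed Form Capacity of Relay-MISO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Nguyen gave a closed form upper bound on the capacity of invertible positive channels, and sufficient conditions for equality. For their Relay-MISO channel, with $n$ senders and crossover probability $\alpha<1/2$, these conditions require $\alpha=O(n^{-2})$. We show that, for large $n$, equality holds up to
$$\alpha=\frac1n-\frac{\log n}{e\,n^2}+O(n^{-2})$$
and fails for every larger $\alpha<1/2$. We also treat links on any fixed alphabet whose error probabilities are $O(1/n)$. Equality is then lost when the largest error probability passes $(1+o(1))/n$. If the rescaled error probabilities converge, we determine the gap between the bound and the capacity up to $o(1/n)$.

**Index Terms:** Channel capacity, Muroga's formula, noisy permutation channel, convex optimization.

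## I. Introduction

The capacity of an invertible discrete memoryless channel (DMC) is given by Muroga's formula [1] exactly when the input vector produced by that formula is nonnegative. Nguyen and Nguyen [2] used the formula as an upper bound and proved that strong diagonal dominance makes it exact. One of their applications is the Relay-MISO channel [3], in which a receiver adds the outputs of $n$ binary symmetric links. They observe that the formula is exact for sufficiently reliable links, but do not determine how reliable the links must be.

On a general alphabet, such a receiver counts how often each letter arrives. This is the noisy permutation channel of Makur [4]. For a fixed positive link $W$, Makur and Tang–Polyanskiy [5] showed that one block carries $(\frac12+o(1))(\operatorname{rank}W-1)\log n$ nats, and refinements appear in [6]. These results do not give the exact Shannon capacity of the block channel. For other channels, Cheraghchi [7] derived upper bounds from the same optimality equations. Loss of full support is classical for Gaussian noise [8], and was recently shown to occur beyond a noise threshold for additive-noise sticky channels [9]. To our knowledge, the conditions of [2] are the best available for the Relay-MISO channel.

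This paper determines how far those conditions can be relaxed as $n$ grows. We locate the threshold among all links with errors of order $1/n$. We then show that exactness does not return at higher noise for binary links, symmetric links, and well-conditioned links with comparable error probabilities. Finally, in the $1/n$ regime, we compute the leading term of the gap.

## II. Preliminaries

### A. The Channel and the Closed Form

Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and $e_a$ is a unit vector. Each of $n$ cooperating senders transmits a letter of $[k]=\{1,\dots,k\}$, $k\ge2$, through an independent copy of an invertible $k\times k$ channel $W$, called the *link*. Only the letter counts are received. Inputs and outputs therefore lie in $\mathcal X_n=\{x\in\mathbb N^k:\sum_a x_a=n\}$.

For any real $k\times k$ matrix $M$, define $A_n(M)$ by
$$\prod_a\Big(\sum_bM_{ab}z_b\Big)^{x_a}=\sum_{y\in\mathcal X_n}A_n(M)_{xy}\,z^y. \tag{1}$$
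The channel matrix is $A=A_n(W)$, and $C$ is its Shannon capacity. The Relay-MISO channel has $k=2$ and $W_{12}=W_{21}=\alpha$. Substitution in (1) gives $A_n(MM')=A_n(M)A_n(M')$, so
$$B:=A^{-1}=A_n(W^{-1}).$$
The rows of $B$ sum to one. The inverse in the Relay-MISO case was found in [3].

**Definition 1.** Let $H_x$ be the entropy of row $A_x$. Put
$$K=BH,\qquad \tilde q_y=e^{-K_y},\qquad \tilde p=B^T\tilde q,\qquad U=\log\sum_y\tilde q_y,\qquad q^*=e^{-U}\tilde q.$$

The number $U$ is the bound of [2, Proposition 1]. Since $AK=H$,
$$D(A_x\|q^*)=U\quad\text{for all }x. \tag{2}$$
An input distribution $p$ thus has mutual information $I(p)=U-D(A^Tp\|q^*)$. Consequently $C\le U$, with equality if and only if $\tilde p\ge0$.

Let $\eta(s)=s\log s-s+1$. Then
$$e^U-e^C=\min_{p\ge0}\ \sum_y\tilde q_y\,\eta\big((A^Tp)_y/\tilde q_y\big), \tag{3}$$
where $p$ need not sum to one. Indeed, for $p=sp'$ with $p'$ a distribution, the sum equals $e^U+s(\log s-1-I(p'))$. Its minimum over $s$ is $e^U-e^{I(p')}$.

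### B. Elementary Limit Results

Limits may be taken along any sequence of values $n\to\infty$. For real $\lambda$, let $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$ for $j\in\mathbb N$. These sequences sum to one and satisfy $\pi_\lambda*\pi_{\lambda'}=\pi_{\lambda+\lambda'}$.

**Definition 2.** Let $\Delta$ be the probability simplex on $[k]$. For an array $f=(f_{ab})_{a\ne b}$ with entries in $\mathbb N$, put $\partial f=\sum f_{ab}(e_b-e_a)$. For $t\in\Delta$ and a matrix $R$ with zero row sums, define
$$\Pi_{t,R}(d)=\sum_{f:\,\partial f=d}\ \prod_{a\ne b}\pi_{t_aR_{ab}}(f_{ab}).$$
Here $d$ is an integer vector with zero sum, and $|d|$ denotes its maximum norm.

**Lemma 1.** *Let $R_n\to R$ have zero row sums. Then*
$$|A_n(I+R_n/n)_{x,x+d}|\le c\,e^{-|d|},$$
*where $c$ depends only on $k$ and a bound on the entries of $R_n$. If $x/n\to t$, this entry tends to $\Pi_{t,R}(d)$. The entry is read as zero when $x+d\notin\mathcal X_n$.*

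This is the classical Poisson limit, with signs allowed. See Appendix A.

**Definition 3.** When $n(W-I)\to Q$, let $h(t)$ be the entropy of the distribution $\Pi_{t,Q}$, and put
$$\lambda_b(t)=\sum_{a\ne b}t_aQ_{ab}.$$
This is the limiting mean number of letters wrongly received as $b$.

**Lemma 2.** *Suppose $n(W-I)\to Q$.*

*(a) The function $h$ is continuous, and both $H_y-h(y/n)$ and $K_y-h(y/n)$ tend to zero uniformly in $y$.*

*(b) Let $u_j^\lambda$ be continuous in $\lambda\in[0,\max_{a\ne b}Q_{ab}]$ and equal to $1$ for all $j$ beyond a fixed $m$. Put $v^\lambda=\pi_{-\lambda}*u^\lambda$ and $s_y=\tilde q_y\prod_bu_{y_b}^{\lambda_b(y/n)}$. If $x/n\to t$ and $x_b\to\xi_b\in\mathbb N\cup\{\infty\}$ for each $b$, then*
$$(B^Ts)_x\to e^{-h(t)}\prod_{b:\,\xi_b<\infty}v_{\xi_b}^{\lambda_b(t)}.$$

See Appendix B.

Write $T_j(\lambda)=\sum_{i\le j}(-\lambda)^i/i!$, so that $T_1(\lambda)=1-\lambda$. The usual alternating series estimates give
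$$T_j(\lambda)\ge1-\lambda\quad(0\le\lambda\le1),\qquad T_j(\lambda)\ge\tfrac1{16}\quad(0\le\lambda\le\tfrac32,\ j\ne1). \tag{4}$$
For the second, even $j$ give at least $e^{-\lambda}$, and odd $j\ge3$ give at least $T_3(\lambda)\ge T_3(3/2)=1/16$.

**Definition 4.** For $\lambda\ge0$, let
$$G(\lambda)=\inf\Big\{\sum_{j\ge0}\eta(u_j):\ u=\pi_\lambda*v,\ v\ge0\Big\}.$$

**Lemma 3.** *(a) For each $\Lambda$ there are an integer $m$ and positive sequences $u^\lambda$, continuous in $\lambda\in[0,\Lambda]$ and equal to $1$ beyond $m$, such that:*

- *$v^\lambda=\pi_{-\lambda}*u^\lambda$ is nonnegative, and $v_i^\lambda\ge1/2$ for $i>m$;*
- *$\mu_i^\lambda:=\sum_{j\ge i}\pi_\lambda(j-i)\log u_j^\lambda\ge0$ for all $i$;*
- *$G(\lambda)=\sum_j\eta(u_j^\lambda)=\sum_j(1-u_j^\lambda)$.*

*(b) $G(\lambda)=0$ if and only if $\lambda\le1$. For $1\le\lambda\le3/2$,*
$$G(\lambda)=2-(1+\lambda)\lambda^{-\lambda/(1+\lambda)}.$$

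See Appendix C.

**Lemma 4.** *Let $P$ be a positive distribution on $[k]$, and let $\|z\|_P^2=\sum_jz_j^2/P(j)$. Let $m\le3\le n$ and $\epsilon\le1$. Suppose distributions $P_1,\dots,P_m$ satisfy $P_i\le\epsilon nP$ and $\|P_i-P\|_P^2\le\chi$. Draw independent letters from $P_1,\dots,P_m$ and from $n-m$ copies of $P$, and shuffle them uniformly. The resulting law $\bar P$ satisfies*
$$nD(\bar P\|P^{\otimes n})=\tfrac12\Big\|\sum_i(P_i-P)\Big\|_P^2+O(\sqrt\epsilon\,\chi),$$
*with an absolute implied constant.*

See Appendix D.

## III. Main Results

Let $w=\max_{a\ne b}W_{ab}$. We begin with links for which $w=O(1/n)$.

**Proposition 1 (Main Result 1).** *Fix $k$, $\delta\in(0,1)$ and $\Lambda$. For all sufficiently large $n$ and every link $W$:*

- *if $nw\le1-\delta$, then $C=U$ and the optimal input has full support;*
- *if $1+\delta\le nw\le\Lambda$, then $C<U$.*

*Proof.* Lemma 2(b) with $u\equiv1$ gives
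$$\tilde p_x\to e^{-h(t)}\prod_{b:\,\xi_b<\infty}e^{\lambda_b(t)}\,T_{\xi_b}(\lambda_b(t)). \tag{5}$$

Suppose that for infinitely many $n$ there are $W$ and $x$ with $nw\le1-\delta$ and $\tilde p_x\le0$. Pass to a subsequence on which $n(W-I)$, $x/n$ and each $x_b$ converge, allowing $x_b\to\infty$. Every $\lambda_b(t)$ is at most $1-\delta$. By (4), the limit (5) is positive, a contradiction.

If the second claim fails infinitely often, pass to a subsequence with $n(W-I)\to Q$ and $Q_{ab}\ge1+\delta$ for some $a\ne b$. Take $x=(n-1)e_a+e_b$. Then $t=e_a$, $\xi_b=1$, and all other finite coordinates of $\xi$ are zero. The limit (5) has the sign of $1-Q_{ab}<0$. Hence $C<U$ eventually, again a contradiction. ∎

This argument cannot reach constant noise levels, where $B$ has exponentially large entries. The next proof avoids $B$ and uses only inputs in which all but three senders agree. Let $\|\cdot\|_\infty$ denote the largest absolute row sum.

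**Proposition 2 (Main Result 2).** *There is an absolute constant $\Lambda_0$ such that $C<U$ in each of the following cases.*

*(a) $n\min_{a,b}W_{ab}\ge\Lambda_0\|W^{-1}\|_\infty^8$.*

*(b) $nw\ge\Lambda_0$, and either $k=2$ with $\det W>0$, or all off-diagonal entries of $W$ equal $w<1/k$.*

*Proof.* *Step 1: a direction of monotonicity.* We choose a positive row $W_a$ and columns $i\ne j$ such that
$$W_{bi}/W_{ai}\ge W_{bj}/W_{aj}\quad\text{for all }b. \tag{6}$$
In case (a), minimize $W_{ai}/W_{aj}$ over all such triples $(a,i,j)$. Then $W_{ai}$ is the smallest entry of its row. In case (b), choose $a\ne i$ with $W_{ai}=w$ and put $j=a$. The left side of (6) is then at least one, and the right side is at most one.

Use the norm $\|\cdot\|=\|\cdot\|_{W_a}$ and its inner product. Put $\zeta=e_i-e_j$. The row vector $\zeta W^{-1}$ has zero sum, so
$$\zeta=\sum_{b\in S}\nu_b(W_b-W_a)$$
for a set $S\not\ni a$ and nonzero coefficients $\nu_b$. Define
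$$|\nu|=\sum_{b\in S}|\nu_b|,\quad \chi=\max_{b\in S}\|W_b-W_a\|^2,\quad \kappa=\frac{|\nu|^2\chi}{\|\zeta\|^2}\ge1,\quad \epsilon=\frac1{(n-1)W_{ai}}.$$

In case (a), $\chi\le1/W_{ai}\le\|\zeta\|^2$, so $\kappa\le4\|W^{-1}\|_\infty^2$. In case (b), $W_i-W_a$ is a positive multiple of $\zeta$, so $S=\{i\}$ and $\kappa=1$. In both cases,
$$W_b\le\epsilon(n-1)W_a\quad(b\in S),\qquad \epsilon\kappa^4\le512/\Lambda_0. \tag{7}$$
We take $\Lambda_0\ge512$, so that $\epsilon\le1$ and $n\ge3$.

Choose $b_0\in S$ maximizing $\theta=\langle\zeta,W_{b_0}-W_a\rangle$. These inner products are nonnegative by (6). Hence $\|\zeta\|^2\le|\nu|\theta$, which gives
$$|\nu|\chi\le\kappa\theta. \tag{8}$$

*Step 2: three numbers that are nearly log-convex.* Suppose $C=U$. Spread the mass of each count vector uniformly over the sequences having those counts. This preserves divergences. It turns $q^*$ into a positive, permutation invariant law $\bar q$ on $[k]^n$. Since $\tilde p\ge0$, this law is a mixture of products of rows of $W$.

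Put $F=\log(\bar q/W_a^{\otimes n})$ and $N=n-1$. Applying (6) to each term of the mixture gives
$$\phi(y):=F(y,i)-F(y,j)\ge0,\qquad y\in[k]^N.$$
For $m=0,1,2$, let $g_m$ be the mean of $\phi$ under $W_{b_0}^{\otimes m}\otimes W_a^{\otimes(N-m)}$.

Let $\ell=W_{b_0}/W_a$ and $Y\sim W_a^{\otimes N}$. By symmetry, $g_m=\mathbb E[\phi L_m]$, where
$$L_0=1,\qquad L_1=\frac1N\sum_r\ell(Y_r),\qquad L_2=\frac1{N(N-1)}\sum_{r\ne r'}\ell(Y_r)\ell(Y_{r'}).$$
Since $0\le\ell\le\epsilon N$, we have $L_1^2\le L_2+\epsilon L_1$. The Cauchy–Schwarz inequality with weight $\phi$ yields
$$g_1^2\le g_0(g_2+\epsilon g_1). \tag{9}$$

*Step 3: the same numbers are nearly an arithmetic progression.* Consider the input with $m$ letters $b_0$, one letter $b$, and all other letters $a$. Let $D_{m,b}$ be the divergence of its shuffled output from $W_a^{\otimes n}$. By (2), the mean of $F$ under this input is $D_{m,b}-U$. Therefore
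$$g_m=\sum_{b\in S}\nu_b(D_{m,b}-D_{m,a}).$$
Lemma 4 gives
$$ng_m=\tfrac12\sum_{b\in S}\nu_b\|W_b-W_a\|^2+m\theta+O(\sqrt\epsilon\,|\nu|\chi).$$
By (8), $ng_m/\theta=\gamma+m+O(\kappa\sqrt\epsilon)$ for a number $\gamma$ with $|\gamma|\le\kappa$.

Now $(\gamma+1)^2-\gamma(\gamma+2)=1$, so (9) implies $1=O(\kappa^2\sqrt\epsilon)$ with an absolute constant. This contradicts (7) when $\Lambda_0$ is large. ∎

**Corollary 1.** *Fix $k$, $\delta\in(0,1)$ and $M\ge1$. Suppose $W$ satisfies one of the following:*

1. *$k=2$ and $\det W>0$;*
2. *all off-diagonal entries equal $w<1/k$;*
3. *$\min_{a,b}W_{ab}\ge w/M$ and $\|W^{-1}\|_\infty\le M$.*

*For $n\ge n_0(k,\delta,M)$, we have $C=U$ if $nw\le1-\delta$, and $C<U$ if $nw\ge1+\delta$.*

*Proof.* Use Proposition 1 for $nw\le\Lambda_0M^9$ and Proposition 2 otherwise. ∎

**Corollary 2.** *Consider the Relay-MISO channel with $0<\alpha<1/2$, and put*
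$$\alpha_n=\frac1n-\frac{\log n}{e\,n^2}.$$
*There is a constant $c$ such that, for all large $n$, we have $C=U$ if $\alpha\le\alpha_n-c/n^2$, and $C<U$ if $\alpha\ge\alpha_n+c/n^2$.*

*Proof.* By Corollary 1 we may assume $\lambda=n\alpha\in[1/2,3/2]$. All estimates below are uniform on this interval. Index inputs and outputs by the number of ones.

By (4), (5) and the subsequence argument of Proposition 1, $\tilde p_i>0$ for $i\ne1,n-1$ when $n$ is large. By symmetry $\tilde p_{n-1}=\tilde p_1$, so only the sign of $\tilde p_1$ matters.

Appendix E shows that
$$H_i=H_0+i\lambda e^{-\lambda}\frac{\log n}n+O(i^2/n). \tag{10}$$
The mean output for input $i$ is $n\alpha+(1-2\alpha)i$. Hence $\sum_i iB_{yi}=(y-n\alpha)/(1-2\alpha)$. Together with Lemma 1, this gives
$$K_1-K_0=\lambda e^{-\lambda}\frac{\log n}n+O(1/n).$$

Put $r=\alpha/(1-\alpha)$ and $\tau=((1-\alpha)/(1-2\alpha))^n$. By (1), $B_{y1}/\tau$ is the coefficient of $z$ in $(z-r)^y(1-rz)^{n-y}$. Thus
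$$B_{01}=-\tau nr,\qquad B_{11}=\tau(1+(n-1)r^2),\qquad \sum_{y\ge2}|B_{y1}|=O(\tau/n). \tag{11}$$
Since $K$ is bounded,
$$\frac{\tilde p_1}{\tau\tilde q_0}=e^{K_0-K_1}-\lambda+O(1/n)=1-\lambda-\lambda e^{-\lambda}\frac{\log n}n+O(1/n).$$
Finally, $\lambda e^{-\lambda}=e^{-1}+O(|\lambda-1|)$. The right side is therefore $(1+o(1))(n\alpha_n-\lambda)+O(1/n)$, which proves both claims. ∎

We next measure the error of the formula. Let $\Delta_b=\{t\in\Delta:t_b=0\}$. We integrate over each simplex with Lebesgue measure in all but one of its coordinates. For $k=2$, $\Delta_b$ is a point of mass one.

**Proposition 3 (Main Result 3).** *Fix $k$ and suppose $n(W-I)\to Q$. Put*
$$Z=\int_\Delta e^{-h(t)}dt,\qquad \Gamma=\sum_b\int_{\Delta_b}e^{-h(t)}\,G(\lambda_b(t))\,dt.$$
*Then $U=(k-1)\log n+\log Z+o(1)$, and*
$$C=U-\frac{\Gamma}{Zn}+o(1/n).$$
*Moreover, $\Gamma>0$ if and only if $\max_{a\ne b}Q_{ab}>1$.*

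*Proof.* The last claim follows from Lemma 3(b). Lemma 2(a) gives $e^U=n^{k-1}(Z+o(1))$. It remains to prove
$$e^U-e^C=n^{k-2}(\Gamma+o(1)). \tag{12}$$

We use the following summation rule. Suppose $|\psi_y|\le c\exp(-\frac12\min_by_b)$. Suppose also that $\psi_y\to\psi_{b,j}(t)$ whenever $y_b=j$ and $y/n$ tends to a relative interior point $t$ of $\Delta_b$. Then
$$n^{2-k}\sum_y\psi_y\to\sum_b\sum_{j\ge0}\int_{\Delta_b}\psi_{b,j}(t)\,dt. \tag{13}$$
Indeed, each layer $\{y_b=j\}$ has at most $(n+1)^{k-2}$ points and, after rescaling, forms a grid on $\Delta_b$. Two distinct fixed layers share $o(n^{k-2})$ points. Dominated convergence gives (13).

Take $m,u^\lambda,\mu^\lambda$ from Lemma 3, with $\Lambda=\max_{a\ne b}Q_{ab}$.

*Upper bound.* Define $s$ as in Lemma 2(b), and put $p=B^Ts$. By that lemma and the subsequence argument, $p_x\ge-o(1)$ uniformly. Also, for large $n$, $p_x>0$ whenever $\min_bx_b>m$.

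Let $p^+$ be the positive part of $p$. The vector $p^+-p$ has maximum norm $o(1)$ and sum $o(n^{k-2})$. The same holds for $A^Tp^+-s=A^T(p^+-p)$, since $A$ is stochastic and has bounded column sums by Lemma 1.

The numbers $\tilde q_y$ and $s_y/\tilde q_y$ stay in a compact subset of $(0,\infty)$, near which $\eta$ is Lipschitz. Inserting $p^+$ into (3) gives
$$e^U-e^C\le\sum_y\tilde q_y\,\eta(s_y/\tilde q_y)+o(n^{k-2}).$$
The summand vanishes when $\min_by_b>m$, and its layer limits are $e^{-h(t)}\eta(u_j^{\lambda_b(t)})$. Now (13) gives the upper bound in (12).

*Lower bound.* Put $\mu_x=\sum_b\mu_{x_b}^{\lambda_b(x/n)}\ge0$ and $\varphi=B\mu$. For every $p\ge0$ we have $p^TA\varphi=p^T\mu\ge0$. Since $\eta(z)\ge z\varphi_y+1-e^{\varphi_y}$ for $z\ge0$, equation (3) gives
$$e^U-e^C\ge\sum_y\tilde q_y(1-e^{\varphi_y}).$$

The vector $\mu$ is bounded and vanishes when $\min_bx_b>m$. Lemma 1 therefore supplies the decay required in (13). On the layer $y_b=j$ we have $t_b=0$, so the marginal of $d_b$ under $\Pi_{t,-Q}$ is $\pi_{-\lambda}$, where $\lambda=\lambda_b(t)$. Hence
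$$\varphi_y\to\sum_{i\ge0}\pi_{-\lambda}(i)\,\mu_{j+i}^\lambda=\log u_j^\lambda.$$
Since $\sum_j(1-u_j^\lambda)=G(\lambda)$, rule (13) completes the proof. ∎

## IV. Examples

### A. Example 1: Relay-MISO Channels

Proposition 3 of [2] requires the Gershgorin ratio $c_{\min}=\min_xA_{xx}/(1-A_{xx})$ to exceed $n^2$. The all-zero input gives $c_{\min}\le1/(n\alpha)$, so that condition forces $\alpha<n^{-3}$. Proposition 2 of [2], which uses the inverse matrix directly, requires $B_{11}\ge n|B_{01}|$. By (11), this forces $\alpha\le1/(n^2-n+1)$. Corollary 2 extends these ranges by factors of order at least $n^2$ and $n$, and rules out any further extension beyond $O(n^{-2})$.

For $\alpha=\lambda/n$ with $1\le\lambda\le3/2$, the gap is explicit:
$$n(U-C)\to2\Big(2-(1+\lambda)\lambda^{-\lambda/(1+\lambda)}\Big)\frac{e^{-h(0)}}{\int_0^1e^{-h(t)}dt}.$$
Here $h(t)$ is the entropy of the difference of independent Poisson variables with means $\lambda(1-t)$ and $\lambda t$.

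### B. Example 2: Exactness Without Diagonal Dominance

Let every off-diagonal entry of $W$ equal $\lambda/n$, with $0<\lambda<1$. Then $C=U$ for large $n$. However, the largest entry in row $ne_a$ of $A$ tends to $e^{-(k-1)\lambda}$, and $A$ has the eigenvalue $(1-k\lambda/n)^n\to e^{-k\lambda}$. Taking $k$ large makes both the Gershgorin ratio and the least singular value arbitrarily small, while the formula remains exact.

### C. Example 3: An Asymmetric Link

Use as the link the $4\times4$ matrix of [2, Example 5]. Its diagonal is $1-\beta$, and its other entries range from $0.1\beta$ to $0.7\beta$. For $\beta\le\beta_0<1/2$, we have $\|W^{-1}\|_\infty\le1/(1-2\beta_0)$, so Corollary 1 applies. On this range the threshold is $\beta=(10/7+o(1))/n$.

## V. Conclusion

For large $n$, the closed form equals the Relay-MISO capacity until about one bit per block is flipped, and exceeds it from there up to $\alpha=1/2$. For any fixed alphabet and errors of order $1/n$, the threshold depends only on the largest error probability. Beyond it, the gap is governed by count vectors in which some letter is nearly absent. We have not treated growing alphabets. For $k\ge3$ and $nw\to\infty$, links outside the scope of Proposition 2 also remain open.

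## Appendix

### A. Proof of Lemma 1

Put $f_a=\sum_{b\ne a}f_{ab}$, and let $(x)_j$ denote the falling factorial. Expanding (1), the entry equals
$$\sum_{\partial f=d}\ \prod_a\left[\frac{(x_a)_{f_a}}{n^{f_a}}\Big(1+\frac{(R_n)_{aa}}n\Big)^{x_a-f_a}\prod_{b\ne a}\frac{(R_n)_{ab}^{f_{ab}}}{f_{ab}!}\right],$$
where terms with some $f_a>x_a$ are zero.

If $M$ bounds the entries of $R_n$, each term has absolute value at most $e^M\prod M^{f_{ab}}/f_{ab}!$. Since $\sum f_{ab}\ge|d|$, these bounds sum to at most $e^{-|d|}\exp(M+k^2eM)$.

When $x/n\to t$, each term tends to $\prod\pi_{t_aR_{ab}}(f_{ab})$, because $R$ has zero row sums. Dominated convergence finishes the proof. ∎

### B. Proof of Lemma 2

(a) On $[0,1]$ we have $-z\log z\le\sqrt z$. By Lemma 1 and dominated convergence, $H$ is bounded, $h$ is continuous, and $H_y\to h(t)$ whenever $y/n\to t$.

Since $n(W^{-1}-I)\to-Q$, Lemma 1 also applies to $B$. Thus
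$$K_y-H_y=\sum_dB_{y,y+d}(H_{y+d}-H_y)\to0.$$
Compactness of $\Delta$ makes both limits uniform.

(b) Let $S=\{b:\xi_b<\infty\}$. Dominated convergence gives
$$(B^Ts)_x=\sum_{d\le x}B_{x-d,x}\,s_{x-d}\to e^{-h(t)}\sum_{d\le\xi}\Pi_{t,-Q}(d)\prod_{b\in S}u_{\xi_b-d_b}^{\lambda_b(t)}.$$
For $b\in S$ we have $t_b=0$. Only arrays with $f_{ba}=0$ for all $a$ contribute, and for these $d_b=\sum_af_{ab}$.

The absolutely convergent sum therefore factors over the columns of $f$. A column $b\in S$ contributes $(\pi_{-\lambda_b}*u^{\lambda_b})_{\xi_b}$, and every other column contributes one. ∎

### C. Proof of Lemma 3

(a) For a given $m$, minimize $\sum_{j\le m}\eta((\pi_\lambda*v)_j)$ over $v_0,\dots,v_m\ge0$. The objective is jointly continuous, strictly convex in $v$, and coercive uniformly in $\lambda\le\Lambda$. The minimizer is thus unique and continuous in $\lambda$.

Its output $u$ is positive, because $\eta'(0^+)=-\infty$. Extend $u$ by ones beyond $m$. The Karush–Kuhn–Tucker conditions give $\mu_i\ge0$ and $\sum_ju_j\log u_j=\sum_{i\le m}v_i\mu_i=0$. Hence $\sum\eta(u_j)=\sum(1-u_j)$.

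It remains to choose $m$ so that the extended sequence is feasible. The choice $v\equiv1$ costs at most $\sum_j\Pr\{\mathrm{Poisson}(\lambda)>j\}=\lambda$, since $\eta(z)\le1-z$ on $[0,1]$. Put $\epsilon=e^{-2\Lambda}/4$. The cost bound gives positive integers $c_1,c_2$, depending only on $\Lambda$, such that $|u_j-1|\le c_1$ for all $j$, and $|u_j-1|>\epsilon$ for at most $c_2$ indices.

Choose $\ell$ with $c_1\sum_{j\ge\ell}|\pi_{-\Lambda}(j)|\le1/4$, and take $m=(c_2+1)\ell$. Some block $(J-\ell,J]$ with $\ell\le J\le m$ contains no exceptional index.

Let $u'$ agree with $u$ up to $J$, equal one beyond $J$, and vanish at negative indices. For $i\ge J$,
$$|(\pi_{-\lambda}*u')_i-1|\le\epsilon e^{2\Lambda}+c_1\sum_{j\ge\ell}|\pi_{-\Lambda}(j)|\le\tfrac12.$$
For $i\le J$, the convolution is unchanged and nonnegative. So $u'$ is feasible and costs no more than $u$, and uniqueness gives $u'=u$. The finite problem is a lower bound for $G(\lambda)$, so $u$ also solves the infinite problem.

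(b) By (a), $G(\lambda)=0$ exactly when $u\equiv1$ is feasible. This means $T_j(\lambda)\ge0$ for all $j$, which by (4) is equivalent to $\lambda\le1$.

Every feasible sequence has $u_1\ge\lambda u_0$. For $\lambda\ge1$, the minimum of $\eta(u_0)+\eta(u_1)$ under this constraint is attained at
$$u_0=\lambda^{-\lambda/(1+\lambda)},\qquad u_1=\lambda u_0,$$
and equals $2-(1+\lambda)u_0$.

We check that $(u_0,u_1,1,1,\dots)$ is feasible for $\lambda\le3/2$. We have $v_0>0$ and $v_1=0$. With $\rho=\lambda^2u_0\in[\lambda,2]$,
$$e^{-\lambda}v_i=T_{i-2}(\lambda)-\rho\,\frac{(i-1)(-\lambda)^{i-2}}{i!},\qquad i\ge2.$$
For $i=2,3,4$, this is at least $0$, $1-\lambda+\lambda^2/3$ and $(1-\lambda/2)^2$, respectively. For odd $i\ge5$ it is at least $1/16$. For even $i\ge6$ it is at least $e^{-3/2}-10(3/2)^4/720$. All these bounds are nonnegative. ∎

### D. Proof of Lemma 4

The case $m=0$ is trivial. Otherwise, put $\psi_i=P_i/P-1$ and let $Y\sim P^{\otimes n}$. Each $\psi_i$ has mean zero and $|\psi_i|\le\epsilon n$. We may replace $\chi$ by $\max_i\mathbb E\psi_i^2$, which is at most $\epsilon n$.

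The likelihood ratio is $1+V$, where $V=\sum_{\emptyset\ne J\subseteq[m]}V_J$. Here $V_J$ is the average of $\prod_{i\in J}\psi_i(Y_{\iota(i)})$ over injections $\iota:J\to[n]$.

Let $j=|J|$ and $r\in\{2,4\}$, and expand $\mathbb EV_J^r$. A term vanishes if some position occurs exactly once. There are $O(n^s)$ remaining terms with $s$ distinct positions, where $j\le s\le rj/2$. Each has absolute value at most $\chi^s(\epsilon n)^{rj-2s}$ and weight $O(n^{-rj})$. Using $\chi/n\le\epsilon$, we obtain
$$\mathbb EV_J^r=O(\epsilon^{rj/2-1}\chi/n).$$
The sum of the terms with $|J|=1$ has second moment $\|\sum_i(P_i-P)\|_P^2/n$. Therefore
$$\mathbb EV^2=\frac1n\Big\|\sum_i(P_i-P)\Big\|_P^2+O(\sqrt\epsilon\,\chi/n),\qquad \mathbb E|V|^3\le\sqrt{\mathbb EV^2\,\mathbb EV^4}=O(\sqrt\epsilon\,\chi/n).$$
The claim follows from $\mathbb EV=0$ and the inequality $|(1+z)\log(1+z)-z-z^2/2|\le|z|^3/2$, valid for $z\ge-1$. ∎

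### E. Proof of Equation (10)

For $i\ge\sqrt n$, the claim holds because $H$ is bounded and $\log n\le i$. Let $1\le i<\sqrt n$ and put $P_i(d)=A_{i,i+d}$. This is the law of $N_+-N_-$, where $N_+\sim\mathrm{Bin}(n-i,\alpha)$ and $N_-\sim\mathrm{Bin}(i,\alpha)$ are independent.

*The term $d=-1$.* We have $P_i(-1)=i\alpha e^{-\lambda}(1+O(i/n))$. Its contribution to $H_i$ is $i\lambda e^{-\lambda}(\log n)/n+O(i^2/n)$.

*The terms $d\le-2$.* Here $P_i(d)\le(i\alpha)^{|d|}$. Since $-z\log z\le\sqrt z$, their total contribution is $O(i/n)$.

*The terms $d\ge0$.* Changing one sender from zero to one changes the probability of $d$ by $\alpha(P'(d+1)-P'(d-1))$, where $P'$ is the displacement law of the other senders. Lemma 1 gives $|P_i(d)-P_0(d)|=O(ie^{-d}/n)$.

For $d\le n/4$, the event $\{N_+=d,\ N_-=0\}$ shows that both probabilities are at least $c\,4^{-d}/d!$. Their logarithms are thus $O((d+1)^2)$. By the mean value theorem, these terms contribute $O(i/n)$ to $H_i-H_0$. The terms with $d>n/4$ contribute $O(e^{-n/8})$ by Lemma 1.

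Adding the three parts proves (10). ∎
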